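# Limits of Stationary Multi-Step Methods for Networked Optimization with Uncertain Curvature

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper studies how much the weighted heavy-ball method for resource allocation can gain from longer memory and matrix-valued momentum when curvatures are known up to a factor $\gamma=1+\varepsilon$. We consider $p$-step methods, $p\ge2$, with constant coefficients, one symmetric positive semidefinite weight matrix and arbitrary momentum matrices. We measure their asymptotic convergence time on quadratic costs. On every network, the worst-case time is at least $\frac12(\sqrt\gamma-1/\sqrt\gamma)\kappa^{1/p}$, where $\kappa$ is the condition number of the weighted nominal Hessian. This holds even if only a common scale factor is unknown, and it requires no commutativity. In particular, no such two-step method is more than $\gamma/(\gamma-1)$ times faster than heavy ball. Conversely, for all $\varepsilon\le1$ and $\kappa\ge2$, we construct a network of $p+1$ nodes whose best condition number is $\kappa$, and a local method with time $O_p(1+\varepsilon\kappa^{1/p})$ under independent curvature errors. Consequences for consensus and flow control are given.**

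## I. Introduction

In distributed resource allocation, neighboring nodes trade a fixed budget according to their marginal costs [2], [3]. The speed of this process is governed by a condition number $\kappa$ that reflects both the graph and the curvatures of the costs. Ghadimi, Johansson and Shames [1] added Polyak's heavy-ball term [4], found the best parameters, and reduced the local convergence time from order $\kappa$ to order $\sqrt\kappa$. They also analyzed the effect of tuning the method with wrong curvature estimates. Their setting separates two kinds of information: the designer may know the network exactly, and yet know the curvatures only approximately. We ask how far such a designer can improve on their method.

Existing lower bounds address two other situations. In the first, the eigenvalues may lie anywhere in an interval. Heavy ball is then optimal among stationary methods with scalar coefficients, whatever their memory [5]–[8]. For a known Hessian whose scale alone is uncertain, these results give a bound that does not involve $\kappa$. In the second situation, the Hessian is known and the coefficients may be matrices. For $p$-step methods with scalar or diagonal step sizes, Arjevani, Shalev-Shwartz and Shamir [9] proved a tight worst-case bound of order $\kappa^{1/p}$. They assume that the coefficient matrices are simultaneously triangularizable. This generally fails as soon as different links use different momentum parameters.

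This paper removes that assumption and finds that the answer then depends on the accuracy of the curvature estimates. With relative error $\varepsilon\le1$, the bound of order $\kappa^{1/p}$ becomes one of order $\varepsilon\kappa^{1/p}$. We prove it for every network, with an explicit constant independent of $p$ and of the network size. We also construct networks on which local methods attain it, up to additive and multiplicative constants that depend only on $p$. Thus, for $p=2$, matrix momentum can beat the optimally weighted and tuned method of [1] by a factor of order $1/\varepsilon$, and never by more than $1+1/\varepsilon$. All results concern asymptotic rates of methods with constant coefficients. Time-varying step sizes can be much faster on clustered spectra [10].

Section II defines the problem and the class of methods. Section III gives the construction, and Section IV proves the lower bound. Section V treats consensus and flow control, and Section VI concludes.

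## II. Preliminaries

Let $\mathcal G$ be a connected undirected graph with $n\ge2$ nodes, and let $\mathcal S=\{e\in\mathbb R^n:\mathbf 1^Te=0\}$.

### A. Resource Allocation with Uncertain Curvature

The nodes minimize $f(x)=\sum_i f_i(x_i)$ subject to $\sum_i x_i=x_{tot}$. The costs are quadratic, with

$$0<L_i\le f_i''\le U_i=\gamma L_i,\qquad \gamma=1+\varepsilon .$$

For other smooth costs, our statements apply to the linearization at the optimum. Put $H=\operatorname{diag}(L_i)$ and let $D$ be the true Hessian. We use two uncertainty sets:

- the *box* of all diagonal $D$ with $H\preceq D\preceq\gamma H$;
- the *segment* of all $D=tH$ with $1\le t\le\gamma$.

A weight matrix $W$ is *admissible* if it is symmetric positive semidefinite, its kernel is spanned by $\mathbf 1$, and $W_{ij}=0$ for distinct non-adjacent nodes. Let $K_D$ be the restriction of $WD$ to $\mathcal S$. The eigenvalues of $K=K_H$ are the positive eigenvalues $\lambda_2\le\dots\le\lambda_n$ of $WH$. We write $\kappa(W)=\lambda_n/\lambda_2$, and $\kappa^\star$ for its infimum over admissible $W$.

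The following is a weighted form of a known separation inequality [11].

*Lemma 1:* Give node $i$ the mass $1/L_i$, and let $m_{tot}$ be the total mass. Suppose that two disjoint node sets, each of mass $m>0$, have no edge between them. Then $\kappa^\star\ge m_{tot}/(m_{tot}-2m)$.

*Proof:* The kernel of $\tilde W=H^{1/2}WH^{1/2}$ is spanned by $u=H^{-1/2}\mathbf 1$. Let $u_1,u_2$ be the restrictions of $u$ to the two sets, extended by zero. Then $u_1^T\tilde Wu_2=0$ and $u_1-u_2\perp u$. Hence

$$2m\lambda_2\le(u_1-u_2)^T\tilde W(u_1-u_2)=(u_1+u_2)^T\tilde W(u_1+u_2)\le\lambda_n\Big(2m-\frac{4m^2}{m_{tot}}\Big).\quad\blacksquare$$

### B. Multi-step Methods with Matrix Momentum

For $p\ge2$, a *$p$-step method* is an iteration

$$x_{k+1}=x_k-W\nabla f\big(x_k+\nu(x_k-x_{k-1})\big)+\sum_{j=1}^{p-1}B_j(x_{k+1-j}-x_{k-j}),\tag{1}$$

started from feasible points. Here $W$ is admissible and includes the step size, $\nu\ge0$, and the $B_j$ are any real matrices that map $\mathcal S$ into itself. Every iterate therefore meets the budget. The coefficients may depend on $\mathcal G$, $H$ and $\gamma$. The method is *local* if the $B_j$ also have the sparsity pattern of the graph.

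The error evolves in $\mathcal S$ with characteristic matrix

$$P_D(z)=(z-1)N(z)+c(z)K_D,\tag{2}$$

where

$$N(z)=z^{p-1}I-\sum_{j=1}^{p-1}B_jz^{p-1-j},\qquad c(z)=z^{p-2}\big((1+\nu)z-\nu\big).$$

The convergence factor $\rho(D)$ is the largest modulus of a root of $\det P_D$. Starting from rest does not improve it. Indeed, if the first $p$ errors equal $e_0$, the error has transform $\frac z{z-1}(I-P_D(z)^{-1}K_D)e_0$, so each nonzero root is a pole for some $e_0$.

We measure *convergence time* by

$$\tau(\rho)=\frac{2\rho}{1-\rho^2},$$

with $\tau(\rho)=\infty$ for $\rho\ge1$. For $\rho<1$, this differs by at most one from $1/\ln(1/\rho)$, the asymptotic number of iterations needed to reduce the error by a factor $\mathrm e$. Let $T_{\rm box}$ and $T_{\rm seg}$ be the maxima of $\tau(\rho(D))$ over the two uncertainty sets. Clearly $T_{\rm seg}\le T_{\rm box}$.

Heavy ball is the case $\nu=0$, $B_1=\beta I$, with all other $B_j$ zero. Over the box, the eigenvalues of $K_D$ lie in $[\lambda_2,\gamma\lambda_n]$, and both ends occur on the segment. With the optimal step size and momentum of [1, Theorem 2], both worst-case times equal

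$$T_{HB}(W)=\frac12\Big(\sqrt{\gamma\kappa(W)}-\frac1{\sqrt{\gamma\kappa(W)}}\Big).\tag{3}$$

## III. Resource Allocation with Matrix Momentum

Our first result shows that (3) can be improved substantially, even when the weights are already optimal and every node has its own estimation error.

*Theorem 1:* For each $p\ge2$ there is a constant $C_p$ with the following property. For every $\kappa\ge2$ there are a graph on $p+1$ nodes and curvatures $L_i$ with $\kappa^\star=\kappa$ such that, for every $0\le\varepsilon\le1$, some local $p$-step method satisfies

$$T_{\rm box}\le C_p\big(1+\varepsilon\kappa^{1/p}\big).$$

As in [9], the exponent $1/p$ comes from placing $p$ roots close to $z=1$. The factor $\varepsilon$ comes from a step size of order up to $1/\varepsilon$. Such a step would destabilize the fast modes, so we use the momentum matrices to couple them to the slow mode and cancel the large terms.

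*Proof:* Put $r=p-1$.

*1) Network and weights.* Take two terminals, labelled $+$ and $-$, and relays $1,\dots,r$. Join every pair of nodes except the two terminals. Let

$$L_1=\dots=L_r=1,\qquad L_\pm=h=\frac2{r(\kappa-1)}.$$

Lemma 1, applied to the terminals, gives $\kappa^\star\ge1+2/(rh)=\kappa$.

Let $W$ be $\Lambda/2$ times the Laplacian of the terminal–relay edges, and put $\lambda=\Lambda/(\kappa-1)$. The step size $\Lambda>0$ is chosen below. Write the true curvatures as $ht_\pm,t_1,\dots,t_r$, with all factors $t$ in $[1,\gamma]$. Set $\bar t=(t_++t_-)/2$ and $t'=(t_+-t_-)/2$.

On $\mathcal S$, use the coordinates $\xi_0=(e_+-e_-)/2$ and $\xi_i=e_i$ for $1\le i\le r$. With $S=\sum_{i\ge1}\xi_i$ we have $e_\pm=\pm\xi_0-S/2$, and therefore

$$(K_D\xi)_0=\lambda\bar t\,\xi_0-\frac{\lambda t'}2S,\qquad (K_D\xi)_i=\Lambda t_i\xi_i+\frac\lambda r(\bar tS-2t'\xi_0).$$

At $D=H$, the eigenvalues are $\lambda$, $\Lambda+\lambda$, and $\Lambda$ with multiplicity $r-1$. Thus $\kappa(W)=\kappa^\star=\kappa$. In general,

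$$K_D=\operatorname{diag}(\lambda\bar t,\Lambda t_1,\dots,\Lambda t_r)+\Delta,\qquad \Delta_{00}=0,\quad|\Delta_{ij}|\le2\lambda.\tag{4}$$

*2) Parameters.* Let $M=2^{p+2}$, $\delta=1/(16p)$, and $b_k=M^{p^2-k^2}$ for $0\le k\le p$. Let $\sigma_0\in(0,1]$ be a constant depending only on $p$, fixed in part 4. Set

$$\mu=\big(b_0(\kappa-1)\big)^{-1/p},\quad \Lambda=\min\Big\{\frac\delta\varepsilon,\frac{\sigma_0}\mu\Big\},\quad\sigma=\Lambda\mu,\quad\beta=\Lambda-1,$$

where $\delta/0=\infty$. If $\Lambda<\delta$, then $\mu>\sigma_0/\delta$. In that case $\kappa$ is bounded in terms of $p$, and heavy ball proves the theorem by (3). We may therefore assume

$$\Lambda\ge\delta,\qquad\varepsilon\Lambda\le\delta,\qquad\sigma\le\sigma_0,\qquad\lambda\Lambda^r=b_0\sigma^p.\tag{5}$$

Constants in $O(\cdot)$ below depend only on $p$, and not on $\sigma_0$.

*3) Momentum matrices.* Take $\nu=0$, and write $v=1/z$ and $s=1-v$. Then

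$$v^pP_D(1/v)=A(v)+vK_D,\qquad A(v)=s\Big(I-\sum_jB_jv^j\Big).$$

Every real matrix polynomial $A$ of degree at most $p$ with $A(0)=I$ and $A(1)=0$ has this form. We choose, for $1\le i,j\le r$,

$$A_{00}=s^p+a_0vs,\qquad A_{0j}=\beta vs^{p-j}-a_jvs,\qquad A_{i0}=vs^i,$$

$$A_{ij}=\begin{cases}\beta v^2s^{i-j},&i>j,\\ s(1-\beta v),&i=j,\\0,&i<j,\end{cases}$$

where $a_j=b_{j+1}\mu^{r-j}$ for $0\le j<r$, and $a_r=0$.

This defines the $B_j$ on $\mathcal S$. Extend them to $n\times n$ matrices in any way. Adding a multiple of $\mathbf 1^T$ to a row does not change the action on $\mathcal S$. We can therefore make the entries $(+,-)$ and $(-,+)$ vanish, and the method is local.

Let $\chi(v)=\det(A(v)+vK_D)$, and let $\chi_0$ be the same determinant with $\Delta$ omitted. Define

$$E_i=1+\Lambda(t_i-1)v,\qquad Y_i=A_{ii}+\Lambda t_iv=E_i+\beta v^2,\qquad\omega_j=\frac1{Y_j}\prod_{i<j}\frac{E_i}{Y_i}.$$

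Telescoping gives

$$\beta v^2\sum_{j<i}\omega_j=1-\prod_{j<i}\frac{E_j}{Y_j},\qquad1\le i\le r+1.\tag{6}$$

With $\Delta$ omitted, the relay block is lower triangular with diagonal entries $Y_i$. By (6), it maps the vector $(vs^j\omega_j)_j$ to $(A_{i0})_i$. The Schur complement formula, followed by (6) with $i=r+1$, gives the polynomial identity

$$\begin{aligned}\chi_0&=\Big(A_{00}+\lambda\bar tv-\sum_{j=1}^rA_{0j}vs^j\omega_j\Big)\prod_iY_i\\&=s^p\prod_iE_i+(\lambda\bar tv+a_0vs)\prod_iY_i+\sum_{j=1}^{r-1}a_jv^2s^{j+1}\prod_{i<j}E_i\prod_{i>j}Y_i.\end{aligned}$$

Using (5) and the definition of $a_j$, we obtain

$$\chi_0=\sum_{k=0}^pb_k\sigma^{p-k}s^kG_k(v),\tag{7}$$

where

$$G_1=v\prod_i\frac{Y_i}\Lambda,\qquad G_0=\bar tG_1,\qquad G_p=\prod_iE_i,$$

$$G_{j+1}=v^2\prod_{i<j}E_i\prod_{i>j}\frac{Y_i}\Lambda\qquad(1\le j<r).$$

*4) Location of the roots.* By (5), the polynomials $G_k$ have degrees and coefficients $O(1)$. Also $1\le G_k(1)\le2^p$, since $Y_i(1)/\Lambda=t_i$ and $1\le E_i(1)\le2$. Consider

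$$Q(s)=s^p+\sum_{k<p}b_k\sigma^{p-k}G_k(1)s^k=\sum_{k=0}^pQ_ks^k.$$

Its coefficients are positive and satisfy $Q_k^2/(Q_{k-1}Q_{k+1})\ge M^2/4^p>4$ for $0<k<p$. A polynomial with positive coefficients for which all these ratios exceed 4 has only real roots [12]. Write the roots as $-y_1,\dots,-y_p$, with $y_i>0$. Since

$$\sum_i\frac1{y_i}=\frac{Q_1}{Q_0}=\frac1{M\bar t\sigma},$$

each $y_i$ is at least $2\sigma$.

Now let $|v|\le1+\sigma$ and put $d=\max\{\sigma,|s|\}$. Then $\operatorname{Re}s\ge-\sigma$, which gives $|s+y_i|\ge d$. Hence

$$|Q(s)|\ge d^p.\tag{8}$$

We have $|G_p(v)-1|\le(1+2\delta)^r-1<1/4$. For $k<p$, we have $G_k(v)-G_k(1)=O(|s|)$ and $\sigma^{p-k}|s|^{k+1}\le\sigma d^p$. Thus (7) yields

$$|\chi_0-Q|\le\big(\tfrac14+O(\sigma)\big)d^p.\tag{9}$$

To restore $\Delta$, divide columns $1,\dots,r$ of $A+vK_D$ by $\Lambda$. All entries become $O(1)$, and those in row 0 or column 0 are $O(d)$. The contributions of $\Delta$ are $O(\lambda)$, where $\lambda=O(\sigma^p)=O(d)$. Since $\Delta_{00}=0$, any term of the Leibniz expansion that contains an entry of $\Delta$ contains another factor from row 0 or column 0. Consequently,

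$$|\chi-\chi_0|=O(\Lambda^r\lambda d)=O(\sigma^pd)=O(\sigma d^p).\tag{10}$$

Choose $\sigma_0$ so small that the $O(\sigma)$ terms in (9) and (10) add up to at most $d^p/2$. By (8), $\chi$ has no zero in $|v|\le1+\sigma$. Hence $\rho(D)<1/(1+\sigma)$ throughout the box, and

$$T_{\rm box}\le\frac2\sigma\le\frac2{\sigma_0}+\frac{2\varepsilon}{\delta\mu}\le\frac2{\sigma_0}+\frac{2M^p}\delta\,\varepsilon\kappa^{1/p}.\quad\blacksquare$$

At $\varepsilon=0$, the time is bounded independently of $\kappa$. A lower bound of order $\kappa^{1/p}$ for unrestricted matrix coefficients therefore needs an additional hypothesis. We show next that tolerance to a single scalar error is enough.

## IV. Robustness Analysis

*Theorem 2:* Let $\gamma>1$ and $p\ge2$. On every network, every $p$-step method (1), local or not, satisfies

$$T_{\rm seg}\ge\frac12\Big(\sqrt\gamma-\frac1{\sqrt\gamma}\Big)\kappa(W)^{1/p}.\tag{11}$$

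By (3), heavy ball attains equality when $\kappa(W)=1$. That case is the gain-margin bound of [7], [8].

The proof borrows the conformal map of Tannenbaum's gain-margin theory [13]. That theory works with analytic functions of the frequency $z$. Here the analytic variable is the unknown scale $t$, and the eigenvalues of $K$ are recovered from the roots as $t\to\infty$.

For complex $t$, write $P(z,t)=(z-1)N(z)+tc(z)K$. Its determinant is monic in $z$, of degree $p(n-1)$. Let $z_1,\dots,z_{p-1}\in[0,1)$ be the zeros of $c$, so that $c(z)=\prod_j(z-z_j)/(1-z_j)$. Define

$$\Omega=(\mathbb C\cup\{\infty\})\setminus[1,\gamma],\qquad\Gamma=\{(z,t):t\in\Omega\setminus\{0,\infty\},\ \det P(z,t)=0\}.$$

We need two lemmas. The first is a form of the maximum principle for the spectral radius [14].

*Lemma 2:* Let $g$ be holomorphic near $\Gamma$ and bounded on $\Gamma$. Suppose that $\limsup|g(z,t)|\le\ell$ on $\Gamma$ as $t$ approaches $[1,\gamma]$. Then $|g|\le\ell$ on $\Gamma$.

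*Proof:* Let $S_k(t)$ be the sum of $g(z,t)^k$ over the roots $z$, counted with multiplicity. By the residue theorem, $S_k$ is holomorphic on $\Omega\setminus\{0,\infty\}$. It is bounded, so it extends to $\Omega$. The maximum principle gives $|S_k|\le p(n-1)\ell^k$. For fixed $t$, the series $\sum_kS_ky^k=\sum_z(1-g(z,t)y)^{-1}$ has radius of convergence $1/\max_z|g(z,t)|$. The claim follows. ■

*Lemma 3:* There is a constant $C$, depending on the method, such that on $\Gamma$

$$|z|\le C(1+|t|),\qquad\min\{1,|t|\}\le C|z-1|,\qquad|tc(z)|\le C(1+|z|)^p.\tag{12}$$

As $t\to\infty$, each eigenvalue $\lambda$ of $K$ has an associated root with $z/t\to-(1+\nu)\lambda$. Moreover, each $z_j$ is a limit of roots.

*Proof:* The first bound holds because the companion matrix of $P(\cdot,t)$ is affine in $t$. Applying $P(z,t)$ to a unit null vector gives

$$|tc(z)|\le\|K^{-1}\|\,|z-1|\,\|N(z)\|.$$

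This implies the third bound. Since $c(1)=1$, it also implies the second for $z$ near 1, and elsewhere the second bound is trivial. The limits follow from Hurwitz's theorem, because

$$t^{-p}P(ty,t)\to y^{p-1}\big(yI+(1+\nu)K\big),\qquad t^{-1}P(z,t)\to c(z)K$$

coefficientwise. ■

*Proof of Theorem 2:* Let $\rho_0=\max_{1\le t\le\gamma}\rho(tH)$. We may assume $\rho_0<1$. Fix $\rho\in(\rho_0,1)$ and put

$$q=\frac{\sqrt\gamma-1}{\sqrt\gamma+1},\qquad X=\frac{\tau(\rho)}{\tau(q)}=\frac{\rho(1-q^2)}{q(1-\rho^2)}.$$

Since $\tau(q)=\frac12(\sqrt\gamma-1/\sqrt\gamma)$, it suffices to prove $\kappa(W)\le X^p$ and let $\rho\downarrow\rho_0$.

Let $\varphi$ be the conformal map from $\Omega$ onto the unit disc defined by

$$t=\frac{\gamma+1}2-\frac{\gamma-1}4\Big(\varphi+\frac1\varphi\Big).$$

Then $\varphi(0)=q$, and $t\varphi(t)\to-(\gamma-1)/4$ at infinity. Also $|\varphi|\to1$ as $t$ approaches $[1,\gamma]$.

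*1) The largest eigenvalue.* By (12), Lemma 2 applies to $z\varphi(t)$ and gives $|z\varphi|\le\rho$ on $\Gamma$. Along the root associated with an eigenvalue $\lambda$, as $t\to\infty$,

$$z\varphi\to\hat\lambda:=\tfrac14(1+\nu)(\gamma-1)\lambda.$$

Thus $\hat\lambda_n\le\rho$, and so

$$\kappa(W)\le\rho/\hat\lambda_2.\tag{13}$$

*2) Mapping all roots into the disc.* Define

$$\zeta(z)=\frac{z-\rho^2}{\rho(z-1)},\qquad\psi(t)=\frac{q-\varphi(t)}{1-q\varphi(t)},\qquad\eta(z,t)=\zeta(z)\psi(t).$$

The map $\zeta$ sends $|z|<\rho$ onto the unit disc. The function $\psi$ has modulus less than one and vanishes at $t=0$. By the second bound in (12), $\eta$ is bounded on $\Gamma$. Lemma 2 gives

$$|\eta|\le\max_{|z|\le\rho_0}|\zeta(z)|<1\quad\text{on }\Gamma.$$

By Lemma 3, the real numbers

$$w_0=q/\rho,\qquad w_j=q\zeta(z_j)\quad(1\le j\le p-1)$$

are limits of $\eta$ as $t\to\infty$. They therefore lie in $(-1,1)$. In particular, $q<\rho$ and $X>1$.

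*3) A Schwarz-type estimate.* As in spectral versions of the Schwarz lemma [15], we compose with a Blaschke product, here

$$F(w)=\prod_{j=0}^{p-1}\frac{w-w_j}{1-w_jw}.$$

We have

$$\zeta(z)-\frac1\rho=\frac{1-\rho^2}{\rho(z-1)},\qquad\zeta(z)-\zeta(z_j)=\frac{1-\rho^2}{\rho(z-1)}\cdot\frac{z-z_j}{1-z_j}.$$

On $\Gamma$ with $|t|\ge1$, the bounds (12) show that $\zeta(z)$ is bounded and $1+|z|=O(|z-1|)$. Also $\psi=q+O(1/|t|)$. Hence, uniformly over the roots as $t\to\infty$,

$$\prod_{j=0}^{p-1}(\eta-w_j)=\Big(\frac{q(1-\rho^2)}\rho\Big)^p\frac{c(z)}{(z-1)^p}+O(1/|t|)=O(1/|t|).$$

The last step uses the third bound in (12). It follows that $F(\eta)/\varphi$ is bounded on $\Gamma$. Since $|F(\eta)|\le1$, Lemma 2 gives

$$|F(\eta(z,t))|\le|\varphi(t)|\quad\text{on }\Gamma.\tag{14}$$

*4) The smallest eigenvalue.* Let $t\to\infty$ along the root associated with $\lambda_2$. Then $\eta\to w_0$, $(z-1)\varphi\to\hat\lambda_2$, and $(\psi-q)/\varphi\to-(1-q^2)$. Therefore

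$$\frac{\eta-w_0}\varphi=\frac{\psi-q}{\rho\varphi}+\frac{(1-\rho^2)\psi}{\rho(z-1)\varphi}\ \longrightarrow\ \frac{1-q^2}\rho\Big(\frac\rho{X\hat\lambda_2}-1\Big).$$

The function $\zeta$ decreases on $[0,1)$, so $w_j\le q\zeta(0)=q\rho$ for $j\ge1$. The function $w\mapsto(w_0-w)/(1-w_0w)$ decreases on $(-1,1)$. Thus each of the other $p-1$ factors of $F$ has limit

$$\frac{w_0-w_j}{1-w_0w_j}\ge\frac{q/\rho-q\rho}{1-q^2}=\frac1X.$$

Dividing (14) by $|\varphi|$ and passing to the limit yields

$$\frac\rho{X\hat\lambda_2}-1\le\frac{\rho(1-w_0^2)}{1-q^2}X^{p-1}=\Big(\rho-\frac qX\Big)X^{p-1}.$$

Together with (13) and $X\le X^{p-1}$, this gives

$$\kappa(W)\le X+\rho X^p-qX^{p-1}\le X^p\Big(\rho+\frac{1-q}X\Big).$$

Finally, $q<\rho$ implies

$$\frac{1-q}X=(1-\rho)\frac{q(1+\rho)}{\rho(1+q)}\le1-\rho.$$

Hence $\kappa(W)\le X^p$. ■

Comparing (11) with (3) shows how far the method of [1] can be improved without more memory.

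*Corollary 1:* For $\gamma>1$, every two-step method (1) with weights $W$ satisfies

$$T_{\rm box}\ge T_{\rm seg}\ge\Big(1-\frac1\gamma\Big)T_{HB}(W).$$

In other words, the speed-up over heavy ball, multiplied by the relative tolerance $(U_i-L_i)/U_i$, is at most one. For instance, if the common scale is known within a factor of two, no choice of momentum matrix gains more than a factor of two on any network.

Combining the two theorems gives the order of the best possible time.

*Corollary 2:* Let $p\ge2$, $\kappa\ge2$ and $0<\varepsilon\le1$. On the network of Theorem 1,

$$\tfrac13\varepsilon\kappa^{1/p}\le\inf_{\text{all }p\text{-step}}T_{\rm seg}\le\inf_{\text{local }p\text{-step}}T_{\rm box}\le C_p\big(1+\varepsilon\kappa^{1/p}\big),$$

where both infima include the choice of admissible weights.

*Proof:* Use Theorem 1, and Theorem 2 with $\kappa(W)\ge\kappa^\star=\kappa$ and $2\sqrt\gamma<3$. ■

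For $p=2$ and $\kappa\ge4/\varepsilon^2$, the gain over (3) is therefore of order $1/\varepsilon$. The factor in Corollary 1 has the correct order already on a path of three nodes.

## V. Further Applications

### A. Consensus with an Uncertain Link Gain

Averaging is the case $f_i(x_i)=x_i^2/2$, with $x_{tot}$ equal to the sum of the initial values. The factor $t$ now represents an unknown gain common to all links. For symmetric weights, the heavy-ball, shift-register and Nesterov iterations compared in [1] are all of the form (1) with $p=2$. Corollary 1 limits what any of them can gain from a momentum matrix tailored to the graph.

Consider a dumbbell, consisting of two cliques of $n/2\ge2$ nodes joined by one edge. Apply Lemma 1 to the two cliques without the endpoints of that edge. This gives $\kappa^\star\ge n/2$. For $\gamma>1$, every $p$-step method (1) therefore has

$$T_{\rm seg}\ge\frac{\gamma-1}{2\sqrt\gamma}\Big(\frac n2\Big)^{1/p}.$$

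The diameter is only three. Nevertheless, for fixed $\gamma>1$, a convergence time bounded independently of $n$ requires $p=\Omega(\log n)$ steps in (1).

### B. Network Flow Control

Consider the accelerated price iteration of [1, Section V-B]. Assume that the routing matrix $R$ has full row rank, all optimal prices are positive, and the optimal source rates are interior. Near the optimum, the projection is inactive and the dual Hessian is $R\Sigma R^T$, where $\Sigma=\operatorname{diag}(1/|u_s''|)$.

Allow a positive diagonal matrix $\Theta$ of link step sizes, and arbitrary momentum matrices. Dividing all utilities by $t$ leaves the optimal rates unchanged and multiplies the dual Hessian by $t$. The linearized iteration then has characteristic matrix $P(z,t)$ with $K=\Theta R\Sigma R^T$.

The proof of Theorem 2 uses only this form and the positivity of the eigenvalues of $K$. Hence (11) holds with the eigenvalue ratio of $K$. In particular, if the scale of the utilities is uncertain by a factor $\gamma>1$, giving each link its own heavy-ball momentum improves the optimal worst-case local convergence time by at most a factor $\gamma/(\gamma-1)$.

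## VI. Conclusions

We have quantified how curvature errors limit stationary methods of the form (1). Their worst-case convergence time is at least $\frac12(\sqrt\gamma-1/\sqrt\gamma)\kappa^{1/p}$ on every network. For relative errors $\varepsilon\le1$, a family of networks attains the order $1+\varepsilon\kappa^{1/p}$ with local communication. The constants $C_p$ have not been optimized, and the construction gives no guarantee on transients or on global convergence for non-quadratic costs. It remains open which networks admit the full gain, and whether (11) has the correct dependence on large $\gamma$ for every $p\ge3$.
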